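# Sharp Gain Bounds for Extended PID Control of Uncertain Stochastic Systems with Parameter Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Zhao (2025) showed that extended PID control stabilizes, in mean square, a class of nonaffine stochastic systems of arbitrary relative degree $n$ with Lipschitz drift and diffusion terms. We determine how far their gains can be lowered if some freedom in choosing them is retained. Suppose that the Lipschitz bound on the drift is positive, and that the whole class must remain stable when each controller parameter has a relative error of at most $\delta$. We prove that the least possible sum of the parameters is $\exp(h(\delta)n^2/8+O(n))$, uniformly for $\delta$ bounded away from $1$, where $h$ is an explicit ratio of elliptic integrals. For $\delta=e^{-\tau n}$ the growth is exponential, and its exact rate is the value of an optimal stopping problem. For fixed $\delta\in(0,1)$ and a prescribed convergence rate $\lambda\ge1$, the least sum is $\lambda^{n+1}\exp(h(\delta)n^2/2+O(n\log n))$.

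## 1 Introduction

One reason for the practical success of PID control is that its parameters need not be set precisely. They are rounded, retuned by hand, and applied to signals from imperfectly calibrated sensors. A useful design should therefore provide a range for each parameter, and should keep the parameters as small as possible.

There is now a substantial theory of PID control for uncertain nonlinear systems. Zhao and Guo gave stabilizing parameter sets for second order systems [1, 2] and studied the extended PID controller for higher relative degree [3]. Exact gain regions were recently found for deterministic systems of order at most two [4, 5]. For stochastic systems of any relative degree $n$, Qu and Zhao [6] obtained explicit design rules, and stressed that these rules leave much freedom and do not rely on a high-gain argument. Their gains nevertheless grow rapidly with $n$. Their stability rule forces gains of order at least $2^{n^2/4}$, and their formula for convergence rate $\lambda$ forces gains above $\lambda^{2n}n^{n(n+1)}$ (Remarks 1 and 3).

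How much of this growth is necessary? The criteria of Kharitonov [7] and of Tsypkin and Polyak [8] decide whether a given box of polynomials is stable, and conditions on coefficient ratios give sufficient tests [9]. Keel and Bhattacharyya [10] showed by examples that controllers can be very sensitive to their coefficients. Exponential growth is known for the smallest Hurwitz polynomials with integer coefficients [11], and for Riccati solutions of integrator chains [12]. We know of no earlier result giving the least gain compatible with a prescribed tolerance.

In this article we find this gain to leading order in the exponent. For every fixed tolerance the exponent $n^2$ is unavoidable, and we determine its best coefficient, both for stabilization and for a prescribed convergence rate. Gains of size $e^{O(n)}$ are possible only with exponentially small tolerances, and in that regime we determine the exact exponential rate. The lower bounds apply to all positive parameter choices, however their stability is certified. The matching designs work for the full nonlinear stochastic class.

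Section 2 formulates the problem. Sections 3 and 4 state the results on stability and on performance, and Section 5 proves them. Section 6 gives numerical values and Section 7 concludes. Auxiliary results are in the Appendix.

## 2 Mathematical Formulation

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $t^+=\max(t,0)$. A vector $a=(a_0,\dots,a_N)$ with positive entries is identified with the polynomial $a(s)=\sum_j a_js^j$. Its size is $\|a\|=\sum_ja_j=a(1)$. For $0\le\delta<1$, its tolerance box is
$$\mathcal Q_\delta(a)=\prod_{j=0}^N\,[(1-\delta)a_j,(1+\delta)a_j].$$

A polynomial is Hurwitz if its zeros have negative real parts. By the Hermite–Biehler theorem [13], $a$ is Hurwitz if and only if its even and odd parts have the form
$$a^{\rm e}(s)=a_0\prod_{j\text{ odd}}\Big(1+\frac{s^2}{\omega_j^2}\Big),\qquad a^{\rm o}(s)=a_1s\prod_{j\text{ even}}\Big(1+\frac{s^2}{\omega_j^2}\Big)\tag{1}$$
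with $0<\omega_1<\dots<\omega_{N-1}$. In that case we put $t_j=\log\omega_j$ and
$$\chi_{\rm e}(t)=\frac{|a^{\rm e}(\mathrm ie^t)|}{a^{\rm e}(e^t)}=\prod_{j\text{ odd}}\tanh|t-t_j|,\qquad \chi_{\rm o}(t)=\frac{|a^{\rm o}(\mathrm ie^t)|}{a^{\rm o}(e^t)}=\prod_{j\text{ even}}\tanh|t-t_j|.\tag{2}$$

The function $\psi(x)=-\log\tanh x$ is positive, decreasing and convex on $(0,\infty)$. It satisfies $\psi'(x)=-2/\sinh2x$, $\psi(x)\le1/\sinh2x$ and $\int_0^\infty\psi=\pi^2/8$.

### 2.2 The Control System

For $n\ge2$, consider the system studied in [6]:
$$\mathrm dx_j=x_{j+1}\,\mathrm dt\quad(1\le j<n),\qquad \mathrm dx_n=f(x;u)\,\mathrm dt+g(x)\,\mathrm dB_t.\tag{3}$$
Here $x_j,u\in\mathbb R^d$, and $B$ is an $m$-dimensional standard Brownian motion. Given a setpoint $y^*$, the extended PID controller with parameters $k\in(0,\infty)^{n+1}$ is
$$u(t)=k_0\int_0^te(r)\,\mathrm dr+\sum_{j=1}^nk_je^{(j-1)}(t),\qquad e(t)=y^*-x_1(t).\tag{4}$$

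### 2.3 Assumptions

Fix $L>0$ and $M\ge0$. A *plant* is a pair $(f,g)$ satisfying the following assumptions of [6].

**Assumption 1.** For all $x,x',u$, we have $|f(x;u)-f(x';u)|\le L|x-x'|$ and $\|g(x)-g(x')\|_{\rm HS}\le M|x-x'|$.

**Assumption 2.** The Jacobian $\partial f/\partial u$ is continuous, and its symmetric part is at least $I_d$ everywhere.

Put $z^*=(y^*,0,\dots,0)$. By Assumption 2 there is a unique $u^*$ with $f(z^*;u^*)=0$. All results below hold for every $d,m\ge1$, with constants independent of $d$ and $m$.

## 3 Global Mean Square Stability under Parameter Errors

**Definition 1.** Let $\Omega_n$ be the set of $k\in(0,\infty)^{n+1}$ such that (3)–(4) satisfies $\sup_{t\ge0}\mathbf E[|x(t)|^2+|u(t)|^2]<\infty$ for every plant, setpoint and initial state. The *least gain with tolerance $\delta$* is
$$K_n(\delta)=\inf\{\|k\|:\ \mathcal Q_\delta(k)\subset\Omega_n\}.$$

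**Definition 2.** The function
$$\Delta(h)=\prod_{l=0}^\infty\tanh\big((l+\tfrac12)h\big)$$
is an increasing bijection from $[0,\infty)$ onto $[0,1)$. Its inverse is denoted by $h(\delta)$.

By Jacobi's product formula [14], $\Delta(h)^4$ is the complementary modulus for the nome $e^{-h}$. Thus, with $\mathsf K$ the complete elliptic integral of the first kind as a function of the modulus,
$$h(\delta)=\frac{\pi\,\mathsf K(\delta^4)}{\mathsf K(\sqrt{1-\delta^8})},\qquad h(\delta)\sim\frac{\pi^2}{8\log(\sqrt2/\delta)}\quad(\delta\to0).\tag{5}$$

The first proposition says that tolerance forces the frequencies in (1) to spread geometrically.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. If every polynomial in $\mathcal Q_\delta(a)$ is Hurwitz, then*
$$t_\beta-t_\alpha\ge(\beta-\alpha)h(\delta)-C_0\qquad\text{for all }\alpha\le\beta.$$

The second proposition turns a polynomial estimate into stability of all plants.

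**Proposition 2.** *Let $k\in(0,\infty)^{n+1}$. Suppose that there are $0\le\mu\le R$ and $w_0,\dots,w_n>0$ such that*

- *(a) $k_{n-j}\le R^jk_n$ for $1\le j\le n$;*
- *(b) the zeros of $k(s)$ lie in $\operatorname{Re}s<-\mu$, and $|k(s)|^2\ge\sum_jw_j^2|s|^{2j}$ on the line $\operatorname{Re}s=-\mu$;*
- *(c) $w_n\ge16R$, and $w_j^2\ge2+2L^2+4k_nM^2$ for all $j$.*

*Then $k\in\Omega_n$.*

These lead to our main result.

**Theorem 1.** *Let $L>0$, $M\ge0$ and $0<\bar\delta<1$. There is $C=C(L,M,\bar\delta)$ such that, for all $n\ge2$ and $0\le\delta\le\bar\delta$,*
$$\Big|\log K_n(\delta)-\frac{h(\delta)}8\,n^2\Big|\le Cn.$$

**Remark 1.** The rule in [6, Theorem 1] requires $k_0^2$, $k_n^2-k_{n-1}$ and all $k_j^2-2k_{j-1}k_{j+1}$, $0<j<n$, to exceed $L\|k\|+k_nM^2$. Then $k_0,k_n>(L\|k\|)^{1/2}$, and $\log_2k_j+j^2/2$ is concave in $j$. Evaluating at $j=\lfloor n/2\rfloor$ gives
$$\|k\|>L\,2^{\lfloor n^2/4\rfloor}.$$
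By Theorem 1, no rule allowing a fixed positive tolerance can remove the exponent $n^2$. Its coefficient can be brought to $h(\delta)/8$ and no lower.

When $\delta$ is exponentially small, the error term in Theorem 1 is as large as the main term. To treat this case, let $X_1,X_2,\dots$ be independent with density $1/(\pi\cosh x)$, and let $S_j=X_1+\dots+X_j$. We have $\mathbf EX_1^2=\pi^2/4$ and $\mathbf EX_1^+=2G/\pi$, where $G$ is Catalan's constant. Define
$$\Phi(\tau)=\sup_T\mathbf E\big[S_T^+-\tau(T-1)\big],$$
where $T\ge1$ ranges over the bounded stopping times of this walk.

**Theorem 2.** *Let $L>0$ and $M\ge0$. For every $\tau>0$,*
$$\lim_{n\to\infty}\frac1n\log K_n(e^{-\tau n})=\Phi(\tau).$$
*Moreover, $\Phi(\tau)=2G/\pi$ for $\tau\ge2G/\pi$, and $\Phi(\tau)>2G/\pi$ otherwise. As $\tau\to0$, $\Phi(\tau)=\pi^2/(64\tau)+O(1)$.*

**Remark 2.** Gains of size $e^{O(n)}$ thus require a number of correct digits proportional to $n$. Extra precision improves the exponential rate until $\delta$ reaches $e^{-2Gn/\pi}$, and has no effect on it afterwards. The integral behind the constant $2G/\pi$ also appears in Kalyabin's work on Sobolev extension from a half-line [15].

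## 4 Parameter Design and Performance Analysis

The design attaining Theorem 1 places the frequencies in (1) in geometric progression. Put
$$\eta=h(\delta)+\frac1n,\qquad \varepsilon=\frac{\Delta(\eta)-\delta}{1+4e^\eta},$$
$$q(s)=\prod_{\substack{0<j<n\\ j\text{ odd}}}(1+e^{-2\eta j}s^2)+s\prod_{\substack{0<j<n\\ j\text{ even}}}(1+e^{-2\eta j}s^2).\tag{6}$$
For stabilization, $k(s)$ is a multiple of $q(e^{\eta n/2}s)$. A different time scale gives a prescribed performance.

Let $\Omega_n(\lambda)$ be the set of $k\in\Omega_n$ for which there is $C_1$ such that, for every plant, setpoint and initial state, and all $t\ge0$,
$$\mathbf E|x(t)-z^*|^2\le C_1\big[|x(0)-z^*|^2+|u^*|^2\big]e^{-\lambda t}+\frac1\lambda\|g(z^*)\|_{\rm HS}^2.\tag{7}$$
Put $K_n(\delta,\lambda)=\inf\{\|k\|:\mathcal Q_\delta(k)\subset\Omega_n(\lambda)\}$.

**Theorem 3.** *Let $L>0$, $M\ge0$ and $0<\delta<1$. There is $C=C(L,M,\delta)$ such that, for all $n\ge2$ and $\lambda\ge1$,*
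$$\Big|\log K_n(\delta,\lambda)-\frac{h(\delta)}2\,n^2-(n+1)\log\lambda\Big|\le Cn\log n.$$

**Remark 3.** Theorem 3 of [6] gives (7) with $4n/\lambda$ in place of $1/\lambda$. It takes $k_0>\prod_{j=1}^n\beta_j^{-2}$ with $\beta_j<\lambda^{-1}n^{-j}$, so that $k_0>\lambda^{2n}n^{n(n+1)}$. Theorem 3 above lowers $\lambda^{2n}$ to $\lambda^{n+1}$, and lowers the exponent $n^2\log n$ to $h(\delta)n^2/2$. Both are optimal for tolerance $\delta$. We do not optimize $C_1$.

One might suspect that the lower bounds are caused by a few corners of the box. The next result shows that they persist, with a smaller constant, for random errors.

**Proposition 3.** *There are absolute constants $c,C>0$ such that, for all $L>0$, $k\in(0,\infty)^{n+1}$ and $0<\delta<1$,*
$$\frac{\operatorname{vol}(\mathcal Q_\delta(k)\cap\Omega_n)}{\operatorname{vol}\mathcal Q_\delta(k)}\le\frac C\delta\exp\Big(-\frac{cn^2}{\log(e+2\|k\|/L)}\Big).$$

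In particular, if $\delta$ and $L$ are fixed and $\|k\|\le e^{o(n^2)}$, the stabilizing fraction of the box tends to zero.

## 5 Proof of the Main Results

Lemmas 1–3 are stated and proved in the Appendix.

**Proof of Proposition 1.** We may assume $\delta>0$. Write $h=h(\delta)$.

*Step 1.* We start from the value-set argument of [8]. Fix $\omega>0$. As $\tilde a$ ranges over $\mathcal Q_\delta(a)$, the values $\tilde a(\mathrm i\omega)$ fill the rectangle centred at $a(\mathrm i\omega)$ with horizontal half-width $\delta a^{\rm e}(\omega)$ and vertical half-width $\delta a^{\rm o}(\omega)$. This rectangle does not contain zero, so
$$\max\{\chi_{\rm e}(t),\chi_{\rm o}(t)\}>\delta\qquad(t\in\mathbb R).\tag{8}$$
One of $\chi_{\rm e},\chi_{\rm o}$ vanishes at $t_i$ and the other at $t_{i+1}$. Hence they agree at some $c_i\in(t_i,t_{i+1})$, where both exceed $\delta$. With $b_l=(2l+1)h$, (2) gives
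$$\sum_j\psi(|c_i-t_j|)<-2\log\delta=2\sum_{l\ge0}\psi(b_l/2).\tag{9}$$
Products such as (2) are the extremal functions of Zolotarev's problem [14], which explains the elliptic integrals in (5). We only need convexity.

*Step 2.* Put $N=\beta-\alpha$ and $D=t_\beta-t_\alpha$. For $\alpha+l\le i\le\beta-1-l$, the tangent to $\psi$ at $b_l/2$ gives
$$\psi(c_i-t_{i-l})+\psi(t_{i+1+l}-c_i)\ge2\psi(b_l/2)+\frac{2\,[\,b_l-(t_{i+1+l}-t_{i-l})\,]}{\sinh b_l}.$$
For each $l$ there are at least $N-2l$ such indices $i$. The corresponding lengths $t_{i+1+l}-t_{i-l}$ sum to at most $(2l+1)D$. Sum (9) over $\alpha\le i<\beta$ and discard the unpaired terms, which are positive. This gives
$$N\sum_l\psi(b_l/2)\ge\sum_l\Big[(N-2l)\Big(\psi(b_l/2)+\frac{b_l}{\sinh b_l}\Big)-\frac{(2l+1)D}{\sinh b_l}\Big].$$
Rearranging and using $\psi(b_l/2)\le1/\sinh b_l$, we obtain
$$Nh-D\le\frac{\sum_l2l(1+b_l)/\sinh b_l}{\sum_l(2l+1)/\sinh b_l}.$$
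The right side is continuous in $h>0$ and tends to zero as $h\to\infty$. As $h\to0$, Riemann sums show that it tends to
$$\int_0^\infty\frac{b(1+b)}{\sinh b}\,\mathrm db\Big/\int_0^\infty\frac{b}{\sinh b}\,\mathrm db.$$
It is therefore bounded by an absolute constant. ∎

**Proof of Proposition 2.** *Step 1.* Let $F(s)=s^{n+1}/k(s)$. For $|s|\ge4R$, (a) gives $k(s)=k_ns^n(1+\zeta)$ with $|\zeta|\le4R/(3|s|)\le1/3$. Hence $|F(s)-s/k_n|\le2R/k_n$ there.

Letting $|s|\to\infty$ in (b) shows that $k_n\ge w_n$. On the line $\operatorname{Re}s=-\mu$ we thus have $\operatorname{Re}F\ge-3R/w_n$ when $|s|\ge4R$, and $|F|\le|s|/w_n\le4R/w_n$ otherwise. By (c), $\operatorname{Re}F\ge-1/4$ on this line.

The function $F(s)-(s+\mu)/k_n$ is bounded and analytic in $\operatorname{Re}s\ge-\mu$. By the minimum principle, $\operatorname{Re}F\ge-1/4$ throughout this half-plane. So $p(s)=s^{n+1}+k(s)=k(s)(1+F(s))$ has no zeros there.

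*Step 2.* Let $A$ be the companion matrix with last row $-k^\top$. Put $\mathbf b=(0,\dots,0,1)^\top$ and $W=\operatorname{diag}(w_j)$, so that $(sI-A)^{-1}\mathbf b=(1,s,\dots,s^n)^\top/p(s)$. We apply the KYP lemma (see the Appendix) to $(A+\mu I,\mathbf b)$ and
$$\Theta=\begin{bmatrix}kk^\top+\frac12W^2&-k\\-k^\top&0\end{bmatrix}.$$
At $s=\mathrm i\omega-\mu$, the frequency form multiplied by $|p(s)|^2$ equals
$$\tfrac12\sum_jw_j^2|s|^{2j}-|k(s)|^2\big(1+2\operatorname{Re}F(s)\big)\le0.$$
The resulting matrix inequality has a zero corner, so its off-diagonal block vanishes. We obtain a symmetric $P$ with
$$P\mathbf b=k,\qquad PA+A^\top P+2\mu P\le-kk^\top-\tfrac12W^2.\tag{10}$$
Since $A+\mu I$ is Hurwitz, $P>0$.

*Step 3.* We use the coordinates and the form of Lyapunov function from [6]. Put
$$y_0=\int_0^t(x_1-y^*)\,\mathrm dr+\frac{u^*}{k_0},\qquad (y_1,\dots,y_n)=x-z^*.$$
Let $Y=(y_0,\dots,y_n)$, $v=\sum_jk_jy_j$ and $V=Y^\top(P\otimes I_d)Y$. Then $u=u^*-v$, and the generator of the closed loop satisfies
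$$\mathcal LV=Y^\top[(PA+A^\top P)\otimes I_d]Y+2v^\top\big(f(x;u^*-v)+v\big)+k_n\|g(x)\|_{\rm HS}^2.$$
Assumptions 1 and 2 give
$$2v^\top\big(f(x;u^*-v)+v\big)\le2v^\top f(x;u^*)\le|v|^2+L^2|Y|^2,$$
and $\|g(x)\|_{\rm HS}^2\le2M^2|Y|^2+2\|g(z^*)\|_{\rm HS}^2$. By (10) and (c),
$$\mathcal LV\le-2\mu V-|Y|^2+2k_n\|g(z^*)\|_{\rm HS}^2.\tag{11}$$
The moment bound in the Appendix now shows that $k\in\Omega_n$. ∎

**Proof of Theorem 1.** Write $h=h(\delta)$.

*Lower bound.* Let $\mathcal Q_\delta(k)\subset\Omega_n$, and put
$$a(s)=\frac{s^{n+1}}{1+\delta}+k(s).\tag{12}$$
Each member of $\mathcal Q_\delta(a)$ has the form $\theta^{-1}s^{n+1}+\tilde k(s)$ with $\theta\ge1$ and $\tilde k\in\Omega_n$. By Lemma 1 it is Hurwitz, so Proposition 1 applies to $a$. Lemma 1 also gives $k_1>L$, which suffices for $n\le3$.

For $n\ge4$, let $r=\lfloor n/4\rfloor$. Expand the products (1) and keep one term in each of two coefficients:
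$$a_{2r+1}\ge a_1\prod_{l=1}^r\omega_{2l}^{-2},\qquad a_{n+1-2r}\ge a_{n+1}\prod_{l=1}^r\omega_{n+2-2l}^2.$$
Both coefficients on the left are entries of $k$, and $a_1a_{n+1}\ge L/2$. Proposition 1 yields
$$\|k\|^2\ge\frac L2\exp\Big(2\sum_{l=1}^r\big[(n+2-4l)h-C_0\big]\Big)=\frac L2\exp\big(2hr(n-2r)-2C_0r\big).$$
Since $r(n-2r)\ge(n^2-9)/8$, the lower bound follows.

*Upper bound.* Let $\hat q(s)=q(e^{\eta n/2}s)$, with $q$ as in (6). By Lemma 3(i),
$$1\le\hat q_j\le2^ne^{\eta/2}e^{\eta j(n-j)/2}.$$
In particular, $\hat q(|\omega|)\ge\max(1,|\omega|)^n$. By Lemma 3(iii), Lemma 2 applies to $\hat q$ with $\epsilon=\varepsilon$ and $R=2^ne^{\eta(n+1)/2}$.

The numbers $R$ and $\hat q_n$ are at most $e^{Cn}$, and so is $1/\varepsilon$ by Lemma 3(iv). Hence the factor $\kappa$ of Lemma 2 is $e^{O(n)}$, and
$$\log K_n(\delta)\le\log(\kappa\|\hat q\|)\le\eta n^2/8+O(n)=hn^2/8+O(n).\qquad∎$$

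**Proof of Theorem 2.** Write $\Pi\varphi(t)=\mathbf E\varphi(t+X_1)$. For a Hurwitz polynomial $p$ with positive coefficients, the Poisson formula for the right half-plane reads
$$\log p(e^t)=\mathbf E\log|p(\mathrm ie^{t+X_1})|.\tag{13}$$

*Step 1 (Lower bound).* Let $\delta=e^{-\tau n}$ and $\mathcal Q_\delta(k)\subset\Omega_n$, and define $a$ by (12). For $1\le j<n$ and $\omega>0$, the values $l_j(\mathrm i\omega)^j+l_{j+1}(\mathrm i\omega)^{j+1}$ with $l_j^2+l_{j+1}^2\le L^2$ cover the disc about zero of radius $L\min(\omega^j,\omega^{j+1})$. By Lemma 1 with $\theta=1+\delta$, the point $(1+\delta)a(\mathrm i\omega)$ lies outside this disc. Taking $j=1$ or $j=n-1$, we get
$$\log|a(\mathrm ie^t)|\ge nt^+-2|t|+\log(L/2).\tag{14}$$

Multiply one of $a^{\rm e},a^{\rm o}$ by a constant at least $1$, so that the two parts agree at $s=1$. The resulting polynomial $\hat a$ is Hurwitz by (1), and has the same functions $\chi_{\rm e},\chi_{\rm o}$. It still satisfies (14), and $\hat a(1)\le2+2\|k\|$. Moreover,
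$$\frac{\mathrm d}{\mathrm dt}\log\frac{\hat a^{\rm o}(e^t)}{\hat a^{\rm e}(e^t)}=1+2\sum_{j=1}^n\frac{(-1)^je^{2t}}{e^{2t}+\omega_j^2}\in[-1,1],$$
because the sum alternates with decreasing terms. So both parts are at least $\frac12e^{-|t|}\hat a(e^t)$ at $s=e^t$.

Let $b(t)=\log|\hat a(\mathrm ie^t)|$, which has at most linear growth. From (8) and (13),
$$b(t)\ge\Pi b(t)-n\tau-\log2-|t|.$$
Thus $b(S_j)-\sum_{i=1}^{j-1}(n\tau+\log2+|S_i|)$, $j\ge1$, is a supermartingale. For a bounded stopping time $T\ge1$, optional stopping and (14) give
$$\log\hat a(1)=\mathbf Eb(S_1)\ge n\,\mathbf E[S_T^+-\tau(T-1)]-C_T,$$
where $C_T$ does not depend on $n$ or $k$. Hence the lower limit is at least $\Phi(\tau)$.

*Step 2 (The value function).* Fix $\sigma>0$, and define
$$\varphi_0(t)=t^+,\qquad\varphi_{j+1}=\max(\varphi_0,\Pi\varphi_j-\sigma).$$
These functions are convex and increase with $j$. By backward induction, $\Pi\varphi_j(0)$ is the supremum defining $\Phi(\sigma)$, restricted to $T\le j+1$.

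Put $r=\pi^2/(16\sigma)$. Let $\bar\varphi(t)=(t+r)^2/(4r)$ for $|t|\le r$, and $\bar\varphi(t)=t^+$ otherwise. Then $\bar\varphi\ge\varphi_0$. Since $\bar\varphi'$ is $1/(2r)$-Lipschitz and $X_1$ is centred, $\Pi\bar\varphi\le\bar\varphi+\sigma$. Induction gives $\varphi_j\le\bar\varphi$. The limit $\varphi=\lim_j\varphi_j$ is therefore convex and satisfies
$$\varphi\ge\varphi_0,\qquad\Pi\varphi\le\varphi+\sigma,\qquad\Pi\varphi(0)=\Phi(\sigma),\qquad\varphi(t)=t^+\ \text{ for }|t|\ge r.\tag{15}$$
In particular, $\Phi$ is finite. Being a supremum of affine functions, it is convex and hence continuous on $(0,\infty)$.

We have $\Pi\varphi_0-\varphi_0\le2G/\pi$, with equality at zero. If $\sigma\ge2G/\pi$, then $\varphi=\varphi_0$ and $\Phi(\sigma)=2G/\pi$. Otherwise $\varphi_1>\varphi_0$ near zero, and $\Phi(\sigma)>2G/\pi$.

*Step 3 (Upper bound).* Take $0<\sigma<\tau$. The right derivative of $\varphi$ is the distribution function of a probability measure on $[-r,r]$. If $\xi$ is its quantile function, then
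$$\varphi(t)=\int_0^1\max(t,\xi(z))\,\mathrm dz,$$
since both sides have the same right derivative and agree for $t\ge r$.

Write $n$ as a sum of at most $2\sqrt n$ positive integers $n_l\le2\sqrt n$, and put $\xi_l=\xi((n_1+\dots+n_l)/n)$. Let $p$ be the monic Hurwitz polynomial of degree $n$ with
$$|p(\mathrm i\omega)|^2=\prod_l\big(\omega^{2n_l}+e^{2n_l\xi_l}\big).$$
It is a product of Butterworth polynomials, and its zeros have modulus at most $e^r$.

Monotonicity of $\xi$ gives $|\sum_ln_l\max(t,\xi_l)-n\varphi(t)|\le4r\sqrt n$. Consequently, with $C=4r+1$,
$$\big|\log|p(\mathrm ie^t)|-n\varphi(t)\big|\le C\sqrt n\qquad(t\in\mathbb R).$$
By (13) and (15), $p(|\omega|)\le e^{\sigma n+2C\sqrt n}|p(\mathrm i\omega)|$. For $\delta=e^{-\tau n}$ and large $n$, every $\tilde p\in\mathcal Q_\delta(p)$ therefore satisfies
$$|\tilde p(\mathrm i\omega)|\ge\tfrac12|p(\mathrm i\omega)|\ge\tfrac12e^{-C\sqrt n}\max(1,|\omega|)^n.$$
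Lemma 2 applies with $R=ne^r$ and gives $\kappa=e^{O(\sqrt n)}$. Also, $\log\|p\|\le n\Phi(\sigma)+C\sqrt n$ by (13). So the upper limit is at most $\Phi(\sigma)$, and we let $\sigma\uparrow\tau$.

Finally, (5) gives $nh(e^{-\tau n})\to\pi^2/(8\tau)$. The estimate for small $\tau$ then follows from Theorem 1 with $\bar\delta=1/2$. ∎

**Proof of Theorem 3.** *Step 1 (Lower bound).* Let $\mathcal Q_\delta(k)\subset\Omega_n(\lambda)$, and define $a$ by (12). Lemma 1, applied to $(1+\delta)k$, shows that the zeros of $a$ have real part at most $-\lambda/2$. By (1) and Viète's formulas,
$$\frac1{\omega_1^2}\le\frac{a_2}{a_0}\le\Big(\frac{2n}\lambda\Big)^2,\qquad\frac{a_1}{a_0}\le\frac{2(n+1)}\lambda,\qquad\frac{a_n}{a_{n+1}}\ge\frac{(n+1)\lambda}2.$$
Formula (1) also gives $a_0a_1=a_na_{n+1}\prod_j\omega_j^2$. Since $a_{n+1}\ge1/2$, Proposition 1 yields the required bound:
$$k_0\ge\frac\lambda4\prod_{j=1}^n\omega_j\ge\frac\lambda4\Big(\frac{\lambda e^{-C_0}}{2n}\Big)^ne^{h(\delta)n(n-1)/2}.$$

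*Step 2 (The design).* With $q,\eta,\varepsilon$ as in Section 4, put
$$\mu=9\lambda,\qquad\rho=\frac{8n\mu}\varepsilon,\qquad R=\frac{2^{n+1}e^{\eta n}\rho}{1-\delta},\qquad\kappa=\frac{C'n^2R}{\varepsilon^2},\qquad k^0(s)=\frac{\kappa\rho^n}{q_n}\,q(s/\rho).$$
Here $C'=C'(L,M,\delta)$ is a large constant. By Lemma 3(iv), $\rho\le Cn^2\lambda$ and $\kappa\le\lambda e^{Cn}$. By Lemma 3(i) and (ii), $\|k^0\|\le\kappa\rho^ne^{n/\rho}e^{\eta n^2/2}$, which is of the asserted size. It remains to show that every $k\in\mathcal Q_\delta(k^0)$ lies in $\Omega_n(\lambda)$.

Since $\varepsilon\le1-\delta$, we have $\rho\ge2/(1-\delta)$. Lemma 3(i) then gives $k_j\ge k_n\ge(1-\delta)\kappa$ and $k_{j-1}\le Rk_j$. Let $s=\mathrm i\omega-\sigma$ with $0\le\sigma\le\mu$. By Lemma 3(ii), $k^0(|\omega|+\mu)\le e^{\varepsilon/8}k^0(|\omega|)$, and so
$$|k(s)-k(\mathrm i\omega)|\le2\big[k^0(|\omega|+\mu)-k^0(|\omega|)\big]\le\tfrac\varepsilon2k^0(|\omega|).$$
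Together with Lemma 3(iii), this gives
$$|k(s)|\ge\tfrac\varepsilon2k^0(|\omega|)\ge\tfrac\varepsilon8k(|s|).$$
As $k$ is Hurwitz, conditions (a) and (b) of Proposition 2 hold with $w_j=\varepsilon k_j/8$. For large $C'$, condition (c) holds as well, and $k_n\ge128n^2R/\varepsilon^2$. Thus $k\in\Omega_n$, and (10) and (11) hold.

*Step 3 (The tracking error).* Fix $Y$, and let $Z=(Z_0,\dots,Z_n)$ solve $\dot Z=(A\otimes I_d)Z$ with $Z(0)=Y$. By (10), $\int_0^\infty\sum_jw_j^2|Z_j|^2\,\mathrm dt\le2V(Y)$. For $j<n$ we have $\dot Z_j=Z_{j+1}$ and $Z_j\to0$, so
$$w_jw_{j+1}|y_j|^2\le\int_0^\infty2w_jw_{j+1}|Z_j||Z_{j+1}|\,\mathrm dt\le2V.$$
It follows that $k_j^2|y_j|^2\le128RV/\varepsilon^2\le k_nV/n^2$ for $j<n$. Also, $P\mathbf b=k$ and the Cauchy–Schwarz inequality give $|v|^2\le k_nV$. Hence
$$k_n|Y|\le\sum_{j=0}^nk_j|y_j|\le|v|+2\sum_{j<n}k_j|y_j|\le3\sqrt{k_nV}.$$
By (11) and the moment bound,
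$$\mathbf E|Y(t)|^2\le\frac9{k_n}V(Y(0))e^{-2\mu t}+\frac9\mu\|g(z^*)\|_{\rm HS}^2.$$
Since $\mu=9\lambda$ and $|Y(0)|^2=|x(0)-z^*|^2+|u^*|^2/k_0^2$, this implies (7). ∎

**Proof of Proposition 3.** Put $H=\log(e+2\|k\|/L)$, $N=\lfloor n/2\rfloor$ and $\ell=\lfloor N/(12\sqrt H)\rfloor$. We may assume that $\ell$ exceeds a large absolute constant, since otherwise the claim is trivial for large $C$.

Let $\tilde k$ be uniform on $\mathcal Q_\delta(k)$, and let $\mathcal E$ be the event $\tilde k\in\Omega_n$. Write the odd part of $s^{n+1}+\tilde k(s)$ as $sF(s^2)$, with $F(x)=\sum_{j=0}^Nc_jx^j$. On $\mathcal E$, Lemma 1 and (1) show that $F$ has only negative zeros, and that $L\le c_j\le Le^H$ for $j<N$.

*Step 1.* On $\mathcal E$, the numbers $\gamma_j=\log(c_j/c_{j-1})$ are nonincreasing, by Newton's inequalities. Hence $j\gamma_j\le H$ and $(N-j)\gamma_j\ge-H$ for $0<j<N$. In particular, $|\gamma_j|\le4H/N$ for $N/4\le j\le3N/4$.

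Let $J=[N/3,2N/3]\cap\mathbb Z$, and call $r\in J$ *flat* if $\gamma_{r-\ell}-\gamma_r\le1/\ell$. These differences sum to at most $8\ell H/N$ over $J$. So at most $8\ell^2H/N\le N/18$ indices are not flat, and at least half of $J$ is flat.

*Step 2.* Suppose that $\mathcal E$ occurs and $r$ is flat. Put $x=e^{-\gamma_{r-\ell}}$, which does not depend on $c_r$. The probabilities $\pi_j=c_jx^j/F(x)$ attain their maximum $\pi_*$ at $j=r-\ell$, and $\pi_j\ge\pi_*/e$ for $r-\ell\le j\le r$. Thus $\pi_*\le e/\ell$ and $\pi_r\ge\pi_*/e$.

Factoring $F$ shows, as in [16], that $(\pi_j)$ is the law of a sum of independent Bernoulli variables. Let $p_i$ be their means and $\sigma^2=\sum_ip_i(1-p_i)$. Chebyshev's inequality gives $(4\sigma+1)\pi_*\ge3/4$. Hence $\sigma\ge\ell/20$ and $1/\pi_r\le4(4\sigma+1)$. Moreover,
$$\frac{|F(-x)|}{F(x)}=\prod_i|1-2p_i|\le e^{-2\sigma^2}.$$
Since $\ell$ is large, it follows that
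$$x^{-r}|F(-x)|\le4(4\sigma+1)e^{-2\sigma^2}c_r\le2k_{2r+1}e^{-\ell^2/400}.$$

*Step 3.* The quantity $x^{-r}F(-x)$ equals $\pm c_r$ plus a function of the other coefficients. The variable $c_r$ is independent of these and uniform on an interval of length $2\delta k_{2r+1}$. Therefore
$$\mathbf P(\mathcal E,\ r\text{ flat})\le2\delta^{-1}e^{-\ell^2/400}.$$
Averaging over $r\in J$ and using Step 1 gives $\mathbf P(\mathcal E)\le4\delta^{-1}e^{-\ell^2/400}$, which proves the claim. ∎

## 6 Numerical Values

Formula (5) gives the following coefficients of $n^2$ in the logarithm of the least gain.

| Tolerance $\delta$ | 0.1% | 1% | 10% | 50% |
|---|---|---|---|---|
| Stabilization, $h(\delta)/8$ | 0.021 | 0.031 | 0.058 | 0.148 |
| Prescribed rate, $h(\delta)/2$ | 0.085 | 0.125 | 0.233 | 0.593 |

For the stability rule of [6], the coefficient is at least $(\log2)/4\approx0.173$ even with no tolerance. Since $\Delta(2\log2)>0.58$, for large $n$ the design (6) tolerates errors of 58% in every parameter with a smaller total gain than any solution of that rule. These comparisons are asymptotic, and the lower order terms have not been optimized for small $n$.

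## 7 Conclusion

For the plants of [6] with $L>0$, we have determined the leading term of the logarithm of the least extended PID gain with a given tolerance. Every fixed tolerance forces gains of size $\exp(\Theta(n^2))$, and geometrically spaced frequencies attain the best coefficient. These results concern errors in the parameters of (4). The corresponding question for dynamic or nonlinear controllers with relative measurement errors is not addressed here.

## Appendix

We use two standard results.

*KYP lemma* [17]. Let $(A,\mathbf b)$ be controllable, let $A$ have no imaginary eigenvalues, and let $\Theta$ be real symmetric. Suppose that $\zeta^*\Theta\zeta\le0$ for $\zeta=((\mathrm i\omega I-A)^{-1}\mathbf b,\,1)$ and all real $\omega$. Then there is a real symmetric $P$ with
$$\Theta+\begin{bmatrix}PA+A^\top P&P\mathbf b\\\mathbf b^\top P&0\end{bmatrix}\le0.$$

*Moment bound* ([18, Theorem 3.5]; see [6, Lemma 1]). Consider a stochastic differential equation with locally Lipschitz coefficients. Suppose that a positive definite quadratic form $V$ satisfies $\mathcal LV\le-\alpha V+\beta$, with $\alpha>0$ and $\beta\ge0$. Then solutions are unique and global, and $\mathbf EV(Y(t))\le V(Y(0))e^{-\alpha t}+\beta/\alpha$.

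**Lemma 1.** *Let $k\in\Omega_n$, $\theta\ge1$, and $l\in\mathbb R^n$ with $|l|\le L$. Then*
$$p(s)=s^{n+1}+\theta k(s)-\sum_{j=1}^nl_js^j$$
*is Hurwitz. In particular, $k_j>L$ for $1\le j\le n$. If $k\in\Omega_n(\lambda)$, the zeros of $s^{n+1}+k(s)$ have real part at most $-\lambda/2$.*

*Proof.* Take $f=\theta u+\sum_jl_jx_j$, a constant $g\ne0$, $y^*=0$ and $x(0)=0$. Then $\mathbf E|x_1(t)|^2=\|g\|_{\rm HS}^2\int_0^t\phi^2$, where $\phi$ has Laplace transform $s/p(s)$. There is no cancellation, since $p(0)>0$. Boundedness therefore forces $p$ to be Hurwitz. Its coefficients are then positive, and the choice $\theta=1$, $l_j=L$ gives $k_j>L$.

For the last claim, take $f=u+u_0$ with a constant $u_0\ne0$, and $g=0$, $y^*=0$, $x(0)=0$. Then $x_1$ has Laplace transform $u_0/(s^{n+1}+k(s))$, and (7) bounds the real parts of its poles. ∎

**Lemma 2.** *Let $0\le\delta\le\bar\delta<1$, $R\ge1$ and $0<\epsilon\le1$. Let $p$ be a Hurwitz polynomial of degree $n$ with positive coefficients and $p_{n-j}\le R^jp_n$ for all $j$. Suppose that*
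$$|\tilde p(\mathrm i\omega)|\ge\epsilon\max(1,|\omega|)^n\qquad\text{for all }\tilde p\in\mathcal Q_\delta(p),\ \omega\in\mathbb R.$$
*Then $\mathcal Q_\delta(\kappa p)\subset\Omega_n$ for $\kappa=C(n+1)\epsilon^{-2}(R+p_n)$, where $C=C(L,M,\bar\delta)$.*

*Proof.* The box is connected, and its members have degree $n$ and no imaginary zeros. Hence all of them are Hurwitz. Apply Proposition 2 to $\kappa\tilde p$, with $\mu=0$, $w_j=\kappa\epsilon/\sqrt{n+1}$, and $2R/(1-\delta)$ in place of $R$. Conditions (a) and (b) are immediate. Condition (c) holds for large $C$, because $w_j\ge CR$, $w_j^2\ge C\kappa(1+p_n)$ and $\tilde p_n\le2p_n$. ∎

**Lemma 3.** *Let $0\le\delta\le\bar\delta<1$. The polynomial (6) has the following properties.*

- *(i) $e^{-\eta\lfloor j^2/2\rfloor}\le q_j\le2^ne^{-\eta\lfloor j^2/2\rfloor}$ and $q_n\le q_j$ for $0\le j\le n$.*
- *(ii) $q'(x)\le nq(x)$ for $x\ge0$.*
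- *(iii) Every $\tilde q\in\mathcal Q_\delta(q)$ is Hurwitz and satisfies $|\tilde q(\mathrm i\omega)|\ge\varepsilon q(|\omega|)$ for real $\omega$.*
- *(iv) $\varepsilon\ge cn^{-1}\max(\delta,e^{-\pi^2n/8})$, where $c=c(\bar\delta)>0$.*

*Proof.* (i) The coefficient $q_j$ is a sum of at most $2^n$ positive terms, the largest of which is $e^{-\eta\lfloor j^2/2\rfloor}$. For $j=n$ there is only one term.

(ii) Each quadratic factor in (6) has logarithmic derivative at most $1$ on $[0,\infty)$. Comparing factors also gives $q^{\rm o}(x)/x\le q^{\rm e}(x)$. Hence $q'\le(n-1)q+q^{\rm e}\le nq$.

(iii) By (1), $q$ is Hurwitz, with $t_j=\eta j$. Let $\omega=e^t$. The rectangle in the proof of Proposition 1 shows that
$$|\tilde q(\mathrm i\omega)|\ge\max\big\{(\chi_{\rm e}(t)-\delta)q^{\rm e}(\omega),\ (\chi_{\rm o}(t)-\delta)q^{\rm o}(\omega)\big\}.\tag{16}$$
If $t\notin[0,n\eta]$, the distances from $t$ to the $t_j$ of either parity are at least $\eta,3\eta,5\eta,\dots$. Both $\chi_{\rm e}(t)$ and $\chi_{\rm o}(t)$ are then at least $\Delta(\eta)$, and the estimate follows.

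Now let $t\in[0,n\eta]$, and write $t=\eta j_0+x$ with $j_0$ an integer and $|x|\le\eta/2$. We have
$$\sum_{j\not\equiv j_0\ (\mathrm{mod}\ 2)}\psi(|t-t_j|)\le\sum_{l\ge0}\big[\psi((2l+1)\eta-x)+\psi((2l+1)\eta+x)\big].$$
The right side is even and convex in $x$, and equals $-\log\Delta(\eta)$ at $x=\eta/2$. So $\max\{\chi_{\rm e}(t),\chi_{\rm o}(t)\}\ge\Delta(\eta)$. Furthermore,
$$\log\frac{q^{\rm o}(\omega)}{q^{\rm e}(\omega)}=\Big[t+2\sum_{j=1}^{n-1}(-1)^j(t-\eta j)^+\Big]+\sum_{j=1}^{n-1}(-1)^j\log\big(1+e^{-2|t-\eta j|}\big).$$
The bracket lies in $[0,\eta]$. The last sum splits at $t$ into two alternating sums with monotone terms, each sum being at most $\log2$ in absolute value. Thus both parts of $q(\omega)$ are at least $q(\omega)/(1+4e^\eta)$, and (16) gives the estimate. It extends to $\omega\le0$ by symmetry and continuity. As in Lemma 2, the whole box is then Hurwitz.

(iv) Comparing the products in Definition 2 gives
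$$\frac\delta{\Delta(\eta)}\le\frac{\tanh(h(\delta)/2)}{\tanh(\eta/2)}\le\exp\Big(-\frac1{n\sinh\eta}\Big).$$
Since $\eta\le h(\bar\delta)+1$, we get $\varepsilon\ge c\Delta(\eta)/n$. Clearly $\Delta(\eta)\ge\delta$. Finally, the midpoint inequality for the convex function $\psi$ gives $-\log\Delta(\eta)\le\eta^{-1}\int_0^\infty\psi\le\pi^2n/8$. ∎

## References

[1] C. Zhao, L. Guo, PID controller design for second order nonlinear uncertain systems. *Sci. China Inf. Sci.* 60 (2017), 022201.

[2] C. Zhao, L. Guo, Towards a theoretical foundation of PID control for uncertain nonlinear systems. *Automatica* 142 (2022), 110360.

[3] C. Zhao, L. Guo, Control of nonlinear uncertain systems by extended PID. *IEEE Trans. Automat. Control* 66 (2021), 3840–3847.

[4] C. Zhao, Exact PID and PI gain regions for uncertain non-affine MIMO systems. arXiv:2609.11130 (2026).

[5] C. Zhao, J. Zhu, L. Guo, Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems. arXiv:2610.32703 (2026).

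[6] B. Qu, C. Zhao, Theory and design of extended PID control for stochastic systems with structural uncertainties. arXiv:2512.02467 (2025).

[7] V. L. Kharitonov, Asymptotic stability of an equilibrium position of a family of systems of linear differential equations. *Differ. Uravn.* 14 (1978), 2086–2088.

[8] Ya. Z. Tsypkin, B. T. Polyak, Frequency domain criteria for $l^p$-robust stability of continuous linear systems. *IEEE Trans. Automat. Control* 36 (1991), 1464–1469.

[9] O. M. Katkova, A. M. Vishnyakova, A sufficient condition for a polynomial to be stable. *J. Math. Anal. Appl.* 347 (2008), 81–89.

[10] L. H. Keel, S. P. Bhattacharyya, Robust, fragile, or optimal? *IEEE Trans. Automat. Control* 42 (1997), 1098–1105.

[11] A. Böttcher, On Hurwitz stable polynomials with integer coefficients. arXiv:1308.0097 (2013).

[12] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas, Learning to control linear systems can be hard. arXiv:2205.14035 (2022).

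[13] F. R. Gantmacher, *The Theory of Matrices*, Vol. 2. Chelsea, 1959.

[14] N. I. Akhiezer, *Elements of the Theory of Elliptic Functions*. American Mathematical Society, 1990.

[15] G. A. Kalyabin, The best extension operators for Sobolev spaces on the half-line. *Funktsional. Anal. i Prilozhen.* 36(2) (2002), 28–37.

[16] J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77 (1997), 279–303.

[17] A. Rantzer, On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.* 28 (1996), 7–10.

[18] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.
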